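\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inj}{\mathrm{inj}_g}
\newcommand{\conj}{\mathrm{conj}_g}
\newcommand{\foc}{\mathrm{foc}_g}
\newcommand{\cc}{\mathrm{cc}_g}
\DeclareMathOperator{\Hess}{Hess}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
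\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Entrainment and chaos in funnel control\\ on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is studied whether a funnel-controlled system forgets its initial state. The system is fully actuated with positive definite input field, the manifold is complete and of dimension at least two, and the funnel has constant radius below the injectivity radius. The worst growth rate of perturbations over all bounded references, of arbitrary speed, is shown to be infinite if the input field is not symmetric. In the symmetric case, it is determined exactly by the metrics of one conformal class. A negative rate gives entrainment to all periodic references, and the rate is positive precisely when some smooth periodic reference causes chaos. On compact manifolds with identity input field, this yields a sharp threshold for the funnel radius, which is at most half the conjugate radius.
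\end{abstract}

\section{Introduction}

This note is concerned with the long-time behaviour of the control system
\begin{align}\label{eq:system}
\ddt x = f(x)+B(x)u
\end{align}
on a Riemannian manifold $(M,g)$ under the funnel controller
\begin{align}\label{eq:controller}
u = \alpha\big(d_g(x,p(t))\big)\exp_x^{-1}(p(t)),\qquad\text{e.g. with}\quad \alpha(r) = \frac{1}{\psi-r}.
\end{align}
Here, $f$ is a vector field, $B$ is a positive definite automorphism of $\T M$, $p$ is the reference, and $\psi$ is the funnel radius. Kirchhoff and Berger~\cite{KircBerg26} introduced~\eqref{eq:controller} and proved that it keeps the state within distance $\psi$ of the reference, provided that $\psi$ is below the injectivity radius. This extends the Euclidean theory, cf.~\cite{IlchRyanSang02,BergIlchRyan25}; star-shaped funnels are treated in~\cite{Kirc26}. These results leave open how the state moves \emph{inside} the funnel. We ask whether the closed loop forgets its initial state. In particular, does it \emph{entrain}, i.e. does a periodic reference produce a unique and attracting periodic response?

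Entrainment follows from the existence of a contraction metric, cf.~\cite{LohmSlot98,RussBernSont10,FornSepu14}, but not from stability under constant inputs~\cite{Sont09}. For Euclidean funnel control, the closest result we know is the sufficient condition of~\cite{BergGernMitr26}: the implicit Euler scheme of the closed loop is contractive if the funnel damping dominates the one-sided Lipschitz constant of the plant. We are not aware of a necessary condition, even for linear plants. General converse theorems such as~\cite{Ange02} provide a Lyapunov function, but not its form.

We shall give exact conditions for complete $M$ with $\dim M\geq 2$, constant $\psi$ below the injectivity radius, and non-decreasing gains $\alpha$ with a simple pole at $\psi$. Let $\Lambda$ be the worst exponential growth rate of perturbations over all bounded references; their speed is not restricted.
\begin{enumerate}[(i)]
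\item If $B$ fails to be symmetric at a single point, then $\Lambda=\infty$. Otherwise, $\Lambda$ is the best rate certified by a metric of the form $e^{2W}g(B^{-1}\cdot,\cdot)$ with a locally Lipschitz function $W$ (Theorem~\ref{thm:exponent}).
\item If $\Lambda<0$, then the closed loop entrains. Some smooth periodic reference makes it chaotic if, and only if, $\Lambda>0$ (Theorem~\ref{thm:dichotomy}).
\item For compact $M$, $\Lambda$ is finite if, and only if, $B$ is symmetric and all $g$-spheres of radius $\psi$ are locally convex in one common metric of this conformal class (Theorem~\ref{thm:convex}).
\item For compact $M$ and $B=\mathrm{id}$, there is a threshold $\cc$, at most half the conjugate radius. If $\psi\leq\cc$, then each $f$ is entrained by a suitable gain. If $\psi>\cc$, then chaos occurs for each $f$ and each gain (Theorem~\ref{thm:normal}).
\end{enumerate}
For instance, the classical funnel controller for $\ddt x=Bu$ in $\R^2$ is chaotic for some periodic reference whenever the positive definite matrix $B$ is not symmetric. For $\ddt x=u$ on the unit sphere with $\alpha(r)=1/(\psi-r)$, this happens exactly for $\psi>\pi/2$, although the controller is defined for all $\psi<\pi$.

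The proofs rest on the observation that a fast reference turns the funnel boundary into a moving wall, as in Moreau's sweeping process~\cite{More77}. On a small scale, the wall acts by oblique projections, which are familiar from the Skorokhod problem~\cite{DupuIshi91}. These projections turn a perturbation into any direction without consuming time, so that only a scalar factor of a contraction metric remains free. We further borrow Ma\~n\'e's action potential, cf.~\cite{CIPP98}, the max-min strings of Hanin and Sellke~\cite{HaniSell17}, and the persistence of one-dimensional horseshoes under perturbations in higher dimension, cf.~\cite{MisiZgli01}. The versions we need are proved below.

\section{Reminder on distance spheres and action potentials}

For the basic notions of Riemannian geometry, we refer to~\cite{Lee18}. Throughout, $(M,g)$ is smooth, connected and complete, and $\mathbb{B}(q,r)$ is the open ball of $d_g$. We write $\inj$, $\conj$ and $\foc$ for the global injectivity, conjugate and focal radius. The latter two are the infima of all $r>0$ so that a non-trivial normal Jacobi field $Y$ with $Y(0)=0$ along a unit speed geodesic has $Y(r)=0$ and $\norm{Y}_g'(r)=0$, respectively. One has $\foc\leq\frac12\conj$, cf.~\cite[Lemma 2.5]{Dibb17}.

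For a unit vector $v\in\T_xM$ and $0<r<\inj$, the function
\begin{align*}
\rho_{r,v} := d_g\big(\cdot,\exp_x(rv)\big)
\end{align*}
is smooth near $x$, and its differential at $x$ is $-g(v,\cdot)$. Its Hessian at $x$ annihilates $v$ and restricts to a symmetric endomorphism $S_r(v)$ of $v^\perp$, the shape operator of the distance sphere. The following facts are classical.

\begin{lemma}\label{lem:spheres}
Let $M$ be compact and $0<\psi<\inj$.
\begin{enumerate}[(i)]
\item There is $c_0\in(0,1]$ so that $S_r(v)-S_\psi(v)\geq c_0\big(\frac1r-\frac1\psi\big)\mathrm{id}$ for all $r\in(0,\psi]$ and all unit vectors $v$.
\item If $S_\psi(v)+S_\psi(-v)\geq 0$ for all unit vectors $v$, then $2\psi\leq\conj$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a parallel orthonormal frame of the normal bundle of $t\mapsto\exp_x(tv)$, let $J$ and $C$ be the matrix solutions of the Jacobi equation with $J(0)=C'(0)=0$ and $J'(0)=C(0)=I$. A normal Jacobi field with $Y(r)=0$ satisfies $Y'(0)=-S_r(v)Y(0)$, so that $S_r(v)=J(r)^{-1}C(r)$. The Wronskian identities $J^\top J'=J'^\top J$ and $J^\top C'-J'^\top C=-I$ give
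\begin{align*}
\tfrac{\dd}{\dd r}S_r(v) = -\big(J(r)^\top J(r)\big)^{-1}.
\end{align*}
By compactness, $\norm{J(r)}^2\leq r^2/c_0$ on $[0,\psi]$ for some $c_0\in(0,1]$ independent of $v$, and integration proves~(i).

Under the hypothesis of~(ii), $S_r(v)+S_r(-v)$ is therefore positive definite for $r<\psi$. A normal Jacobi field with $Y(\pm r)=0$ satisfies $-S_r(v)Y(0)=Y'(0)=S_r(-v)Y(0)$ and hence vanishes.
\end{proof}

The second ingredient is the duality between closed curves and potentials, cf.~\cite{CIPP98}. No convexity of the Lagrangian is required.

\begin{lemma}\label{lem:potential}
For continuous $L:\T M\to\R$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\int_0^\tau L(\dot\gamma)\,\dd t\geq 0$ for each closed piecewise smooth curve $\gamma:[0,\tau]\to M$.
\item There is a locally Lipschitz function $W:M\to\R$ so that $\dd W\leq L$ on $\T_xM$ for almost all $x\in M$.
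\end{enumerate}
Each $W$ as in~(b) satisfies, along all piecewise $\mathcal{C}^1$-curves,
\begin{align}\label{eq:dominated}
W(\gamma(\tau))-W(\gamma(0))\leq\int_0^\tau L(\dot\gamma)\,\dd t.
\end{align}
\end{lemma}
\begin{proof}
Assume~(a), fix $x_0\in M$, and let $W(x)$ be the infimum of $\int L(\dot\gamma)\,\dd t$ over all piecewise smooth curves from $x_0$ to $x$. Closing these curves by a fixed return path shows that $W(x)$ is finite. By construction,~\eqref{eq:dominated} holds for piecewise smooth curves. Applying it to unit speed geodesics shows that $W$ is locally Lipschitz. Differentiating it at $\tau=0$ gives $\dd W\leq L$ wherever $W$ is differentiable, which proves~(b).

Assume~(b). It suffices to prove~\eqref{eq:dominated} for a $\mathcal{C}^1$-curve within a chart. By Fubini's theorem, for almost all small $z$, the translate $\gamma+z$ meets the exceptional null set of~(b) only for a null set of times. The chain rule gives~\eqref{eq:dominated} for these translates, and we let $z\to0$. Finally,~\eqref{eq:dominated} implies~(a).
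\end{proof}

\section{Assumptions}

Since we are interested in the steady state, the funnel radius is taken to be constant. The two assumptions of this section are in force for the remainder of the note.

\begin{assumption}\label{ass:system}
The dimension of $M$ is $n\geq2$, and $0<\psi<\inj$. The fields $f$ and $B$ are smooth, and $g(Y,BY)>0$ for all tangent vectors $Y\neq0$.
\end{assumption}

The input field determines the bilinear form
\begin{align*}
h(Y,Z) := g(B^{-1}Y,Z),
\end{align*}
which satisfies $h(Y,Y)>0$ for $Y\neq0$. It is a Riemannian metric if, and only if, $B$ is symmetric with respect to $g$.

In order to see which effects can be removed by tuning the controller, we admit a class of gains. It contains the gain $1/(\psi-r)$ of~\cite{KircBerg26}, the common choice $1/(1-r^2/\psi^2)$, and their positive multiples.

\begin{assumption}\label{ass:gain}
The gain $\alpha:[0,\psi)\to\R_{>0}$ is non-decreasing, and $(\psi-r)\alpha(r)$ extends to a smooth positive function on $[0,\psi]$.
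\end{assumption}

Put $\varphi(r):=r\alpha(r)$, so that $\varphi'>0$ and $\varphi$ maps $[0,\psi)$ onto $[0,\infty)$. The closed loop of~\eqref{eq:system} and~\eqref{eq:controller} is
\begin{align}\label{eq:closed_loop}
\ddt x = X(x,p(t)),\qquad X(x,q) := f(x)+\alpha\big(d_g(x,q)\big)B(x)\exp_x^{-1}(q),
\end{align}
where $X$ is defined on $\mathcal{D}:=\set{(x,q)\in M\times M\,\big\vert\,d_g(x,q)<\psi}$. A \textit{reference} is a continuous and piecewise $\mathcal{C}^1$-curve in $M$. The second part of the next lemma is the argument of~\cite[Proposition 5.2]{KircBerg26}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item $X:\mathcal{D}\to\T M$ is a $\mathcal{C}^1$-diffeomorphism. In particular, for each $w\in\T_xM$ there is a unique point $q(w)$ with $X(x,q(w))=w$.
\item For each reference $p:[0,\tau]\to M$, the solutions of~\eqref{eq:closed_loop} define a $\mathcal{C}^1$-map
\begin{align*}
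\Phi_p:\mathbb{B}(p(0),\psi)\to\mathbb{B}(p(\tau),\psi),\qquad x(0)\mapsto x(\tau).
\end{align*}
For a periodic reference, each solution has $\sup_{t\geq0}d_g(x(t),p(t))<\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $(x,q)\mapsto\exp_x^{-1}(q)$ is a diffeomorphism of $\mathcal{D}$ onto the open disc bundle of radius $\psi$. The map $w\mapsto\alpha(\norm{w}_g)w$ is a $\mathcal{C}^1$-bijection of the latter onto $\T M$, and its fibre derivative has the positive eigenvalues $\alpha$ and $\varphi'$. This proves~(i).

The closed $\psi$-neighbourhood of the image of $p$ is compact. Hence, $e:=d_g(x,p)$ satisfies $\ddt e\leq c_1-c_2\varphi(e)$ wherever $e>0$ and $p$ is differentiable, with $c_1,c_2>0$ depending only on the image and the maximal speed of $p$. Thus $e\leq\max\set{e(0),\varphi^{-1}(c_1/c_2)}<\psi$, which gives~(ii).
\end{proof}

For a $\tau$-periodic reference $p$, we write $\Phi_p$ for the \textit{period map}, which belongs to $p\vert_{[0,\tau]}$. We call it \textit{chaotic} if it has positive topological entropy on a compact forward invariant subset of $\mathbb{B}(p(0),\psi)$.

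\begin{definition}\label{def:exponent}
A number $\lambda\in\R$ is a \textit{growth bound} if, for each compact $K\subseteq M$, there is $C_K>0$ so that
\begin{align*}
\norm{\dd_x\Phi_p}_g\leq C_Ke^{\lambda\tau}
\end{align*}
for all $\tau\geq0$, all references $p:[0,\tau]\to K$ and all $x\in\mathbb{B}(p(0),\psi)$. The \textit{exponent} $\Lambda$ is the infimum of all growth bounds, where $\inf\emptyset:=\infty$.
\end{definition}

\section{The reference as an input}

Let us now regard the reference as an input, and ask how it can deform a small cloud of initial states.

\begin{definition}
A continuous map $T:\T_xM\to\T_{x'}M$ is \textit{realisable in time} $\tau\geq0$ if there are a compact set $K$ and, for small $\eps>0$, references $p_\eps:[0,\tau_\eps]\to K$ from $x$ to $x'$ so that, as $\eps\to0$, we have $\tau_\eps\to\tau$ and
\begin{align*}
\tfrac1\eps\exp_{x'}^{-1}\big(\Phi_{p_\eps}(\exp_x(\eps Y))\big)\to T(Y)\qquad\text{locally uniformly in }Y.
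\end{align*}
\end{definition}

Concatenation of references shows that compositions of realisable maps are realisable, and that the times add up.

\begin{lemma}\label{lem:linear}
\begin{enumerate}[(i)]
\item Let $\gamma:[0,\tau]\to M$ be smooth and $p:=q(\dot\gamma)$. Then $\dd_{\gamma(0)}\Phi_p$ is realisable in time $\tau$.
\item Let $A:\T_xM\to\T_xM$ be linear and realisable in time $\tau$, with an eigenvalue $\sigma>0$. Then $\sigma\leq e^{\lambda\tau}$ for each growth bound $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:basic}, $p$ is a reference for which $\gamma$ solves~\eqref{eq:closed_loop}. Precede $p$ by the shortest geodesic from $\gamma(0)$ to $p(0)$, and follow it by the one from $p(\tau)$ to $\gamma(\tau)$, each traversed in time $\eps^2$. On the two additional pieces, $X$ is bounded independently of $\eps$ for states near $\gamma(0)$ and $\gamma(\tau)$, respectively. Such states are thus moved by $O(\eps^2)$, and the claim follows from the differentiability of $\Phi_p$.

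(ii) The power $A^j$ is realisable in time $j\tau$, with a set $K$ independent of $j$. We apply Definition~\ref{def:exponent} along the geodesic from $x$ to $\exp_x(\eps Y)$ and let $\eps\to0$. This gives $\norm{A^jY}_g\leq C_Ke^{\lambda j\tau}\norm{Y}_g$ for all $j$, and hence the claim.
\end{proof}

The next lemma is the place where the pole of the gain enters. It states that the funnel boundary can push the cloud into any half-space.

\begin{lemma}\label{lem:push}
For all $V\in\T_xM\setminus\set{0}$ and $b\in\R$, the map
\begin{align*}
P_{V,b}:\T_xM\to\T_xM,\qquad Y\mapsto Y-\frac{\max\set{h(V,Y)-b,0}}{h(V,V)}\,V
\end{align*}
is realisable in time zero.
\end{lemma}
\begin{proof}
After multiplying $V$ and $b$ by a positive number, $\nu:=B(x)^{-1}V$ is a $g$-unit vector. Note that $h(V,\cdot)=g(\nu,\cdot)$. Put
\begin{align*}
p_\eps(t):=\exp_x(-r(t)\nu),\qquad t\in[0,2\eps^4],
\end{align*}
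where $r$ increases linearly from $0$ to $r(\eps^4)=\psi-\eps b$ and then returns linearly to $0$. Write the solution as $\exp_x(\eps Y(t))$, and let $e(t)<\psi$ be its distance to $p_\eps(t)$. Let $\norm{Y(0)}_g\leq R$ and put
\begin{align*}
m_*:=\frac{\max\set{h(V,Y(0))-b,0}}{h(V,V)},\qquad R':=R+1+\frac{(R+\abs{b})\norm{V}_g}{h(V,V)}.
\end{align*}
We first work on the maximal initial interval on which $\norm{Y}_g\leq R'$. All $O$-terms are uniform in $t$ and $Y(0)$.

The distance is smooth near $(x,\exp_x(-\psi\nu))$. Whenever $r(t)$ is close to $\psi$, we therefore have
\begin{align}\label{eq:taylor}
e(t)=r(t)+\eps h(V,Y(t))+O(\eps^2),
\end{align}
and the unit vector from the state towards the reference is $-\nu+O(\eps)$ in normal coordinates at $x$. Call $t$ a \textit{contact time} if $e(t)>\psi-\eps^2$. As $\abs{e-r}\leq\eps R'$, both expansions apply at contact times, where we obtain
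\begin{align*}
\eps\ddt Y=-\varphi(e)\big(V+O(\eps)\big)+O(1).
\end{align*}
At all other times, $\eps\ddt Y=O(\eps^{-2})$ by Assumption~\ref{ass:gain}. Let $m(t)$ be the integral of $\varphi(e)/\eps$ over the contact times in $[0,t]$. Since the total time is $2\eps^4$,
\begin{align}\label{eq:displacement}
Y(t)=Y(0)-m(t)\big(V+O(\eps)\big)+O(\eps).
\end{align}

At a contact time,~\eqref{eq:taylor} and $r\leq\psi-\eps b$ give $h(V,Y(t))\geq b-O(\eps)$, and~\eqref{eq:displacement} yields $m(t)\leq m_*+O(\eps)$. The function $m$ is continuous, starts at zero and grows at contact times only, so that this bound holds for all $t$. By~\eqref{eq:displacement}, $\norm{Y}_g<R'$ for small $\eps$, and hence all estimates are valid on $[0,2\eps^4]$.

At $t=\eps^4$,~\eqref{eq:taylor} and $e<\psi$ give $h(V,Y(t))\leq b+O(\eps)$. Together with~\eqref{eq:displacement} and $m\geq0$, this implies $m(\eps^4)\geq m_*-O(\eps)$. As $m$ is non-decreasing, we conclude $Y(2\eps^4)=Y(0)-m_*V+O(\eps)$.
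\end{proof}

In particular, the linear \textit{projections}
\begin{align*}
\Pi_V:=P_{-V,0}\circ P_{V,0}:Y\mapsto Y-\frac{h(V,Y)}{h(V,V)}\,V,
\end{align*}
with kernel $\R V$, are realisable in time zero. It is well known that many nearby orthogonal projections turn a vector almost without loss. For oblique projections, there may even be a gain.

\begin{lemma}\label{lem:turn}
Let $x\in M$.
\begin{enumerate}[(i)]
\item For $Y,Z\in\T_xM$ with $h(Y,Y)=h(Z,Z)=1$, some product of projections maps $Y$ to $cZ$ with $c>0$. If $B(x)$ is symmetric, then $c$ can be chosen arbitrarily close to $1$.
\item If $B(x)$ is not symmetric, then some product of projections has an eigenvalue $\sigma>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_1,E_2$ be orthonormal for the symmetric part of $h$, and put $\omega:=h(E_1,E_2)=-h(E_2,E_1)$ and $E(\vartheta):=\cos\vartheta\,E_1+\sin\vartheta\,E_2$. For $\delta\in(0,\pi)$,
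\begin{align*}
h\big(E(\vartheta),E(\vartheta+\delta)\big)=\cos\delta+\omega\sin\delta=:c_\delta.
\end{align*}
The vector $V:=E(\vartheta)-c_\delta E(\vartheta+\delta)\neq0$ satisfies $h(V,E(\vartheta+\delta))=0$, and hence $\Pi_VE(\vartheta)=c_\delta E(\vartheta+\delta)$. Given $\theta\in(0,2\pi]$, a product of $N\geq3$ projections therefore maps $E_1$ to $c_{\theta/N}^NE(\theta)$, and
\begin{align*}
c_{\theta/N}^N\to e^{\omega\theta}\qquad\text{as }N\to\infty.
\end{align*}
For~(i), choose $E_1=Y$, and $E_2$ and $\theta$ so that $E(\theta)=Z$; in the symmetric case, $\omega=0$. For~(ii), choose $E_1,E_2$ with $\omega>0$, and $\theta=2\pi$.
\end{proof}

A single expanding direction now suffices to imitate every interval map.

\begin{proposition}\label{prop:universal}
Assume that some realisable linear map $A:\T_xM\to\T_xM$ has an eigenvalue $\sigma>1$. Let $F:[-1,1]\to[-1,1]$ be continuous and $\eta\in(0,1)$. Then there are a smooth periodic reference $p$ and coordinates $(s,z)\in(-2,2)\times(-2,2)^{n-1}$ on an open subset of $\mathbb{B}(p(0),\psi)$ so that
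\begin{align}\label{eq:universal}
\forall\,(s,z)\in[-1,1]^n:\ \norm{\Phi_p(s,z)-(F(s),0)}_\infty<\eta.
\end{align}
\end{proposition}
\begin{proof}
Let $AE=\sigma E$ with $h(E,E)=1$, and put $\ell:=h(\cdot,E)$ and $H:=\ker\ell$. For $V\in H\setminus\set{0}$, the projection $\Pi_V$ fixes $E$ and maps $H$ into itself. Choosing each new $V$ in the current image of $H$ lowers the dimension of that image by one. Hence, $Y\mapsto\ell(Y)E$ is a product of $n-1$ projections, and
\begin{align*}
A_j:Y\mapsto\sigma^j\ell(Y)E
\end{align*}
is realisable for all $j\geq0$.

We may assume that $F$ is Lipschitz with constant $L$. Following~\cite{HaniSell17}, choose nodes $-1=s_1<\dots<s_N=1$, put $G_0:=0$ and
\begin{align*}
G_i(s):=\max\set{\min\set{G_{i-1}(s),F(s_i)-L(s-s_i)},F(s_i)+L(s-s_i)}.
\end{align*}
By induction, $G_i$ is $L$-Lipschitz and agrees with $F$ at $s_1,\dots,s_i$. For fine nodes, $G:=G_N$ is thus as close to $F$ as we wish.

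Each minimum and maximum is performed by one push. Fix $V\in H$ with $h(V,V)=1$. For $a,b\in\R$ and small $\delta>0$, define $V_\delta=V+O(\delta)$ by $h(V_\delta,\cdot)=h(V,\cdot)-\delta a\ell$. If $Y=sE+\delta yV+O(\delta^2)$ with bounded $s$ and $y$, then $h(V_\delta,Y)-\delta b=\delta(y-as-b)+O(\delta^2)$, and therefore
\begin{align*}
P_{V_\delta,\delta b}(Y)&=sE+\delta\min\set{y,as+b}V+O(\delta^2),\\
P_{-V_\delta,-\delta b}(Y)&=sE+\delta\max\set{y,as+b}V+O(\delta^2).
\end{align*}
Hence, $A_0$ followed by $2N$ pushes maps $sE+z$, $z\in H$, to $sE+\delta G(s)V+O(\delta^2)$. Next, apply $\Pi_E$ and then, by Lemma~\ref{lem:turn}\,(i), a fixed product of projections which maps $\Pi_EV\neq0$ to $cE$ with $c>0$. The result is $c\delta G(s)E+O(\delta^2)$. Finally, choose $\delta=1/(c\sigma^j)$ and apply $A_j$. We obtain a realisable map
\begin{align*}
sE+z\mapsto G(s)E+O(\sigma^{-j}),\qquad\text{uniformly in }s\in[-1,1],\ z\in H.
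\end{align*}

Identify $H$ with $\R^{n-1}$, and choose first $j$ large and then $\eps$ small. The closed reference $p_\eps$ satisfies~\eqref{eq:universal} in the coordinates $(s,z)\mapsto\exp_x(\eps(sE+z))$. The solutions starting in $[-1,1]^n$ remain, together with $p_\eps$, in a compact subset of $\mathcal{D}$ during one period. They thus depend continuously on the reference in the uniform topology, and $p_\eps$ may be replaced by a smooth periodic approximation.
\end{proof}

\section{Entrainment and chaos on Riemannian manifolds}

In this section, we compute the exponent, relate its sign to the response to periodic references, and identify its geometric meaning.

\subsection{The general form}

If $B$ is symmetric, let $\nabla^h$ be the Levi-Civita connection of $h$, and let
\begin{align*}
\mu(x,q):=\max\set{h\big(\nabla^h_YX(\cdot,q),Y\big)\,\big\vert\,Y\in\T_xM,\ \norm{Y}_h=1}
\end{align*}
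be the logarithmic norm of the linearised closed loop. It is continuous on $\mathcal{D}$.

\begin{theorem}\label{thm:exponent}
Let Assumptions~\ref{ass:system} and~\ref{ass:gain} hold. If $B$ is not symmetric at some point, then $\Lambda=\infty$. If $B$ is symmetric and $\lambda\in\R$, then the following are equivalent:
\begin{enumerate}[(a)]
\item $\Lambda\leq\lambda$.
\item $\int_0^\tau\mu(\gamma,q(\dot\gamma))\,\dd t\leq\lambda\tau$ for each closed piecewise smooth curve $\gamma:[0,\tau]\to M$.
\item There is a locally Lipschitz function $W:M\to\R$ so that
\begin{align}\label{eq:conformal_contraction}
\mu(x,q)+\dd W\big(X(x,q)\big)\leq\lambda
\end{align}
for almost all $x\in M$ and all $q\in\mathbb{B}(x,\psi)$.
\item $\lambda$ is a growth bound.
\end{enumerate}
\end{theorem}
\begin{proof}
In the non-symmetric case, Lemma~\ref{lem:turn}\,(ii) provides a linear map which is realisable in time zero and has an eigenvalue $\sigma>1$. By Lemma~\ref{lem:linear}\,(ii), there is no growth bound. Now let $B$ be symmetric.

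(a)$\Rightarrow$(b): Assume that $\gamma$ violates~(b). Choose a partition $0=t_0<\dots<t_N=\tau$ which contains the corners of $\gamma$. Let $p_i$ and $A_i$ be the reference and the realisable linear map which Lemma~\ref{lem:linear}\,(i) assigns to $\gamma\vert_{[t_i,t_{i+1}]}$. Let $Y_i\in\T_{\gamma(t_i)}M$ be an $h$-unit vector at which the maximum $\mu(\gamma(t_i),p_i(t_i))$ is attained, and put $Y_N:=Y_0$. Along any solution of~\eqref{eq:closed_loop}, a solution $Y\neq0$ of the variational equation satisfies
\begin{align}\label{eq:variational}
\ddt\log\norm{Y}_h=\frac{h\big(\nabla^h_YX(\cdot,p(t)),Y\big)}{h(Y,Y)}.
\end{align}
Since $\nabla^hX$ is bounded and uniformly continuous along each smooth piece of $\gamma$,
\begin{align*}
\log\norm{A_iY_i}_h=\big(\mu(\gamma(t_i),p_i(t_i))+o(1)\big)(t_{i+1}-t_i)
\end{align*}
uniformly in $i$ as the mesh tends to zero. We may thus fix a partition with $\prod_i\norm{A_iY_i}_h>e^{\lambda\tau}$. By Lemma~\ref{lem:turn}\,(i), a product of projections maps $A_iY_i$ to $c_i\norm{A_iY_i}_hY_{i+1}$, with $c_i$ as close to $1$ as we wish. Inserting these products after the $A_i$ gives a linear map which is realisable in time $\tau$ and has the eigenvector $Y_0$ with an eigenvalue $\sigma>e^{\lambda\tau}$. Lemma~\ref{lem:linear}\,(ii) yields $\Lambda\geq\frac1\tau\log\sigma>\lambda$.

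(b)$\Rightarrow$(c): Apply Lemma~\ref{lem:potential} to $L(w):=\lambda-\mu(x,q(w))$, $w\in\T_xM$.

(c)$\Rightarrow$(d): Along a solution, $q(\dot x)=p$, so that the right-hand side of~\eqref{eq:variational} is at most $\mu(x,p)=\lambda-L(\dot x)$. By~\eqref{eq:dominated},
\begin{align*}
e^{W(x(\tau))}\norm{Y(\tau)}_h\leq e^{\lambda\tau}e^{W(x(0))}\norm{Y(0)}_h.
\end{align*}
For references in $K$, the solution stays in the compact closed $\psi$-neighbourhood of $K$, where $e^{2W}h$ and $g$ are uniformly equivalent. Hence, $\lambda$ is a growth bound.

The implication (d)$\Rightarrow$(a) holds by definition.
\end{proof}

\begin{remark}
For smooth $W$, inequality~\eqref{eq:conformal_contraction} states that the Lie derivative of $e^{2W}h$ along each $X(\cdot,q)$ is at most $2\lambda e^{2W}h$. Any growth bound, whether it was obtained from a Riemannian, a Finsler or a reference-dependent contraction metric, is therefore also certified by a locally Lipschitz conformal multiple of $h$.
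\end{remark}

The sign of the exponent governs the response to periodic references.

\begin{theorem}\label{thm:dichotomy}
Let Assumptions~\ref{ass:system} and~\ref{ass:gain} hold.
\begin{enumerate}[(i)]
\item If $\Lambda<0$, then any two solutions for the same bounded reference converge to each other exponentially. For a $\tau$-periodic reference, there is a unique $\tau$-periodic solution, and it attracts all solutions.
\item If $\Lambda\leq0$, then no period map is chaotic.
\item If $\Lambda>0$, then the conclusion of Proposition~\ref{prop:universal} holds for all $F$ and $\eta$. In particular, for some smooth periodic reference, the period map is chaotic and has periodic points of every minimal period. Moreover, for each $N\in\mathbb{N}$, there is a smooth periodic reference whose period map sends each of $N$ disjoint compact sets with non-empty interior into itself.
\end{enumerate}
\end{theorem}
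\begin{proof}
(i) Let $\lambda<0$ be a growth bound. Two points of $\mathbb{B}(p(0),\psi)$ are joined within this ball by a curve of length less than $2\psi$. Hence, any two solutions satisfy $d_g(x(t),x'(t))\leq2\psi C_Ke^{\lambda t}$. If $p$ is $\tau$-periodic, then the choice $x'=x(\cdot+\tau)$ shows that $(x(j\tau))_{j\in\mathbb{N}}$ is a Cauchy sequence. Its limit lies in $\mathbb{B}(p(0),\psi)$ by Lemma~\ref{lem:basic}\,(ii) and is a fixed point of $\Phi_p$. The estimate gives uniqueness and attractivity.

(ii) By Theorem~\ref{thm:exponent}, zero is a growth bound. The iterates of $\Phi_p$ thus have uniformly bounded derivatives. They are equicontinuous on compact sets, and the entropy vanishes.

(iii) Either $B$ is not symmetric, or condition~(b) of Theorem~\ref{thm:exponent} fails for $\lambda=0$. In both cases, the proof of that theorem provides a realisable linear map with an eigenvalue $\sigma>1$, so that Proposition~\ref{prop:universal} applies.

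Take $F(s)=\max\set{1-4\abs{s},-1}$ and $\eta=\frac14$. On $Q:=[-\frac12,\frac12]^n$, we then have
\begin{align*}
\Phi_p(y)=\big(1-4\abs{s}+\Delta_1(y),\Delta_2(y)\big),\qquad y=(s,z),
\end{align*}
with continuous $\Delta_1,\Delta_2$ bounded by $\frac14$. Put $Q_\pm:=\set{y\in Q\,\big\vert\,\frac1{16}\leq\pm s\leq\frac7{16}}$. Given signs $\iota_i\in\set{\pm1}$, $i\in\mathbb{Z}/N\mathbb{Z}$, the map
\begin{align*}
(y_i)_i\mapsto\Big(\tfrac{\iota_i}{4}\big(1+\Delta_1(y_i)-s_{i+1}\big),\ \Delta_2(y_{i-1})\Big)_i
\end{align*}
sends $Q^N$ continuously into $\prod_iQ_{\iota_i}\subseteq Q^N$. By Brouwer's theorem, it has a fixed point, which satisfies $y_i\in Q_{\iota_i}$ and $\Phi_p(y_i)=y_{i+1}$. This gives periodic points of every minimal period. The set of points whose forward orbit remains in $Q_+\cup Q_-$ is compact and forward invariant. Its itinerary map to $\set{\pm1}^{\mathbb{N}}$ is continuous and attains all periodic sequences, and is thus surjective. Hence, the entropy is at least $\log2$.

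For the last claim, choose $\eta$ and $N$ disjoint intervals $[s_i-\eta,s_i+\eta]\subseteq[-1,1]$, and let $F\equiv s_i$ on the $i$-th one. By~\eqref{eq:universal}, each set $[s_i-\eta,s_i+\eta]\times[-1,1]^{n-1}$ is mapped into itself.
\end{proof}

It remains to understand when a symmetric system has finite exponent. For a $g$-unit vector $v\in\T_xM$, the $h$-gradient of $\rho_{\psi,v}$ at $x$ is $-Bv$. Put
\begin{align*}
\kappa(v):=\min\set{\Hess^h\rho_{\psi,v}(Y,Y)\,\big\vert\,Y\in\T_xM,\ g(v,Y)=0,\ \norm{Y}_h=1}.
\end{align*}
Up to the factor $\norm{Bv}_h$, this is the least principal curvature with respect to $h$ of the $g$-sphere through $x$ with centre $\exp_x(\psi v)$. When $h$ is replaced by $e^{2W}h$, the Hessian on the tangent space of the sphere changes by $-\dd W(Bv)\,h$. The following definition therefore asks that all $g$-spheres of radius $\psi$ be locally convex in one conformal multiple of $h$.

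\begin{definition}\label{def:convex}
Let $B$ be symmetric. The funnel is \textit{conformally convex} if there is a locally Lipschitz function $W:M\to\R$ so that
\begin{align}\label{eq:convex}
\dd W(Bv)\leq\kappa(v)
\end{align}
for almost all $x\in M$ and all $g$-unit vectors $v\in\T_xM$.
\end{definition}

\begin{theorem}\label{thm:convex}
Let $M$ be compact, and let Assumptions~\ref{ass:system} and~\ref{ass:gain} hold. Then $\Lambda<\infty$ if, and only if, $B$ is symmetric and the funnel is conformally convex. In particular, finiteness of $\Lambda$ depends neither on $f$ nor on $\alpha$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:exponent}, we may assume that $B$ is symmetric. For $q=\exp_x(rv)$ with $r\in(0,\psi)$, we have $X(\cdot,q)=f-\varphi(\rho_{r,v})\,\mathrm{grad}_h\rho_{r,v}$ near $x$, and hence
\begin{align}\label{eq:hessian}
h\big(\nabla^h_YX(\cdot,q),Y\big)=h(\nabla^h_Yf,Y)-\varphi'(r)g(v,Y)^2-\varphi(r)\Hess^h\rho_{r,v}(Y,Y).
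\end{align}
We claim that, uniformly in $v$ and $r\in[0,\psi)$,
\begin{align}\label{eq:asymptotics}
\mu(x,\exp_x(rv))=-\varphi(r)\kappa(v)+O(1).
\end{align}
For $r\leq\psi/2$, all terms are bounded by compactness. On $[\psi/2,\psi]$, the Hessian depends smoothly on $(r,v)$, and $\varphi(r)(\psi-r)$ is bounded. Up to a bounded error, we may thus replace $\rho_{r,v}$ by $\rho_{\psi,v}$ in~\eqref{eq:hessian} and omit $f$. Inserting a minimiser from the definition of $\kappa(v)$ gives ``$\geq$'' in~\eqref{eq:asymptotics}.

Conversely, an $h$-unit vector $Y$ has distance $O(\abs{g(v,Y)})$ from an $h$-unit vector in $\ker g(v,\cdot)$. Hence, $\Hess^h\rho_{\psi,v}(Y,Y)\geq\kappa(v)-c\abs{g(v,Y)}$ for a constant $c$, and
\begin{align*}
\varphi'(r)g(v,Y)^2+\varphi(r)\Hess^h\rho_{\psi,v}(Y,Y)\geq\varphi(r)\kappa(v)-\frac{c^2\varphi(r)^2}{4\varphi'(r)}.
\end{align*}
By Assumption~\ref{ass:gain}, $\varphi'/\varphi^2=-(1/\varphi)'$ extends to a continuous positive function on $[\psi/2,\psi]$. The last term is therefore bounded, which proves~\eqref{eq:asymptotics}.

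For each Lipschitz function $W$, the left-hand side of~\eqref{eq:conformal_contraction} now equals
\begin{align*}
\varphi(r)\big(\dd W(Bv)-\kappa(v)\big)+O(1).
\end{align*}
Since $\varphi(r)\to\infty$ as $r\to\psi$, $W$ satisfies~\eqref{eq:conformal_contraction} for some $\lambda\in\R$ if, and only if, it satisfies~\eqref{eq:convex}. Theorem~\ref{thm:exponent} completes the proof.
\end{proof}

\subsection{The normal form}

For $B=\mathrm{id}$, we have $h=g$, and $\kappa(v)$ is the least eigenvalue of $S_\psi(v)$. Conformal convexity is then a property of $g$ and $\psi$ alone, and we define the \textit{conformal convexity radius}
\begin{align*}
\cc:=\sup\set{\psi\in(0,\inj)\,\big\vert\,\text{the funnel of radius $\psi$ is conformally convex}}.
\end{align*}

\begin{theorem}\label{thm:normal}
Let $M$ be compact, let $B=\mathrm{id}$, and let Assumption~\ref{ass:system} hold. Then
\begin{align}\label{eq:bounds}
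\min\set{\foc,\inj}\leq\cc\leq\min\set{\tfrac12\conj,\inj}.
\end{align}
\begin{enumerate}[(i)]
\item If $\psi\leq\cc$, then, for each $f$, the gain $\alpha(r)=ce^{cr}/(\psi-r)$ gives $\Lambda<0$ for all sufficiently large $c$. Hence, the closed loop entrains to all periodic references.
\item If $\psi>\cc$, then $\Lambda=\infty$ for each $f$ and each gain as in Assumption~\ref{ass:gain}. Hence, some smooth periodic reference has a chaotic period map.
\end{enumerate}
\end{theorem}
\begin{proof}
For radii below $\min\set{\foc,\inj}$, all shape operators are positive definite, so that $W=0$ satisfies~\eqref{eq:convex}. If~\eqref{eq:convex} holds for some radius $\psi$, then adding the inequalities for $v$ and $-v$ gives $\kappa(v)+\kappa(-v)\geq0$ almost everywhere, and everywhere by continuity. Lemma~\ref{lem:spheres}\,(ii) yields $2\psi\leq\conj$. This proves~\eqref{eq:bounds}. Statement~(ii) follows from Theorems~\ref{thm:convex} and~\ref{thm:dichotomy}.

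By Lemma~\ref{lem:spheres}\,(i), conformal convexity passes to smaller radii. Lemma~\ref{lem:potential}, applied to the positively homogeneous extension of $\kappa$, shows that it is equivalent to the integral of $\kappa$ along each closed curve being non-negative. This condition is closed in $\psi\in(0,\inj)$. In case~(i), there is thus a function $W$ with~\eqref{eq:convex}. Let $c$ be at least its Lipschitz constant $c_W$.

Let $q=\exp_x(rv)$ with $r\in(0,\psi)$, and let $\kappa_r(v)$ be the least eigenvalue of $S_r(v)$. Since the Hessian of $\rho_{r,v}$ annihilates $v$,~\eqref{eq:hessian} gives
\begin{align*}
\mu(x,q)+\dd W\big(X(x,q)\big)\leq c_f-\min\set{\varphi'(r),\varphi(r)\kappa_r(v)}+\varphi(r)\,\dd W(v),
\end{align*}
where $c_f:=\max_M(\norm{\nabla f}_g+c_W\norm{f}_g)$. From $\varphi'/\varphi\geq\frac1r+c$, Lemma~\ref{lem:spheres}\,(i) and~\eqref{eq:convex}, we obtain
\begin{align*}
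\varphi'(r)-\varphi(r)\,\dd W(v)&\geq\alpha(r)\geq\frac c\psi,\\
\varphi(r)\big(\kappa_r(v)-\dd W(v)\big)&\geq c_0\,\varphi(r)\frac{\psi-r}{r\psi}\geq\frac{c_0c}{\psi}.
\end{align*}
The case $r=0$ follows by continuity. By Theorem~\ref{thm:exponent}, $\Lambda\leq c_f-c_0c/\psi$, which is negative for large $c$.
\end{proof}

\section{Examples: The linear prototype and the sphere}

We begin with the Euclidean case, in which the exponent has a closed form.

\begin{example}
Let $M=\R^n$, $n\geq2$, with the Euclidean metric, and consider $\ddt x=Ax+Bu$ with $B+B^\top>0$. If $B\neq B^\top$, then $\Lambda=\infty$. If $B=B^\top$, then
\begin{align*}
\Lambda=\max_{Y\neq0}\frac{Y^\top\big(B^{-1}A-\alpha(0)I\big)Y}{Y^\top B^{-1}Y}.
\end{align*}
Indeed, the Jacobian of $w\mapsto\alpha(\norm{w})w$ is symmetric and at least $\alpha(0)I$, with equality at $w=0$. The right-hand side therefore equals $\mu(0,0)=\max\mu$. In Theorem~\ref{thm:exponent}, $W=0$ gives ``$\leq$'', and the constant curve at the origin gives ``$\geq$''. Consequently, chaos is excluded for all periodic references if, and only if,
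\begin{align*}
B=B^\top\qquad\text{and}\qquad B^{-1}A+A^\top B^{-1}\leq2\alpha(0)I.
\end{align*}
Stability of the plant does not suffice: $B=I$, $\alpha(0)=1$ and the Hurwitz matrix $A=\left(\begin{smallmatrix}-1&6\\0&-1\end{smallmatrix}\right)$ give $\Lambda=1$.
\end{example}

The references of Proposition~\ref{prop:universal} are complicated and drive the state very close to the funnel boundary. Entrainment, however, may fail already for a circular reference and moderate gains.

\begin{example}
On $\R^2=\mathbb{C}$, consider $\ddt x=(1+2\mathrm{i})u$ with $\psi=1$, $\alpha(r)=1/(1-r)$ and $p(t)=0.4\,e^{-20\mathrm{i}t}$. The rotating error $w:=e^{20\mathrm{i}t}(x-p)$ satisfies
\begin{align*}
\ddt w=8\mathrm{i}-\big(\alpha(\abs{w})+\mathrm{i}(2\alpha(\abs{w})-20)\big)w.
\end{align*}
Its equilibria are periodic responses, and they correspond to the solutions $r=\abs{w}$ of
\begin{align*}
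\chi(r):=r^2\big(\alpha(r)^2+(2\alpha(r)-20)^2\big)=64.
\end{align*}
At $r=0,\frac34,\frac78,\frac9{10}$, the values of $\chi$ are $0,\ 90,\ 61.25,\ 81$. Hence, there are three periodic responses, all with gain below $10$. In terms of $\alpha$, the equation is the quartic $(\alpha-1)^2(5\alpha^2-80\alpha+400)=64\alpha^2$, whose fourth root lies in $(0,1)$, so that all roots are simple. The Jacobian at an equilibrium has trace $-(\alpha+\varphi')<0$ and determinant
\begin{align*}
\alpha\varphi'+(2\alpha-20)(2\varphi'-20)=\frac{\chi'(r)}{2r}.
\end{align*}
The innermost and the outermost response are therefore both asymptotically stable.
\end{example}

For the normal form, the obstruction comes from curvature.

\begin{example}
On the unit sphere $S^n$, $n\geq2$, we have $\inj=\conj=\pi$ and $\foc=\pi/2$, so that $\cc=\pi/2$. For $\ddt x=u$ and $\alpha(r)=1/(\psi-r)$,
\begin{align*}
\Lambda=\begin{cases}-1/\psi,&0<\psi\leq\pi/2,\\ \infty,&\pi/2<\psi<\pi.\end{cases}
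\end{align*}
The second line is Theorem~\ref{thm:normal}\,(ii). For the first, $\mu=-\min\set{\varphi'(r),\varphi(r)\cot r}$ and $\varphi'\geq1/\psi$. Concavity of $r\cot r$ on $[0,\pi/2]$ gives $r\cot r\geq1-2r/\pi\geq1-r/\psi$, i.e. $\varphi(r)\cot r\geq1/\psi$. Thus $\mu\leq-1/\psi$, with equality along constant curves, and Theorem~\ref{thm:exponent} applies.
\end{example}

In general, $\cc$ coincides with neither of the two classical bounds in~\eqref{eq:bounds}.

\begin{example}
Let $g_0$ be the round metric on $S^2$, and let $Q\in\mathcal{C}^\infty(S^2)$ be $L^2$-orthogonal to the linear functions. Solve $-\Delta w-2w=Q$. The metric $g=e^{2\eps w}g_0$ has curvature $1+\eps Q+O(\eps^2)$, and $\inj\geq\pi-O(\eps)$ by Klingenberg's estimate~\cite{Klin59}. Let $\psi=\frac\pi2-\eps a$ with fixed $a$ and small $\eps>0$. In the notation of Lemma~\ref{lem:spheres}, $\kappa=C(\psi)/J(\psi)$. Variation of constants in the Jacobi equation gives, uniformly in the direction $v$ at $x$,
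\begin{align*}
\kappa(v)=\eps\big(a-I(v)\big)+O(\eps^2),\qquad I(v):=\int_0^{\pi/2}Q(x\cos t+v\sin t)\cos^2t\,\dd t,
\end{align*}
where $v$ is normalised with respect to $g_0$ in the integral.
\begin{enumerate}[(i)]
\item For $Q(x)=x_1^2-x_2^2$, we compute
\begin{align*}
I(v)=\tfrac\pi{16}\big(3Q(x)+Q(v)\big)+\tfrac14\dd Q(v),
\end{align*}
and $3Q(x)+Q(v)=2Q(x)-Q(x\times v)\leq3$. Hence, $W=-\eps Q/4$ satisfies~\eqref{eq:convex} if $a>\frac{3\pi}{16}$. On the other hand, $x=(\cos\vartheta,0,\sin\vartheta)$ and $v=(\sin\vartheta,0,-\cos\vartheta)$ give $I(v)=\frac{3\pi}{16}+\frac\vartheta2+O(\vartheta^2)$. We may thus choose $a\in(\frac{3\pi}{16},\max I)$, so that $\kappa$ is negative somewhere. Then $\foc<\psi\leq\cc$, and the conformal factor cannot be dispensed with.
\item Take three meridians at mutual angles $2\pi/3$, with directions $v_1,v_2,v_3$ at the north pole. On each, consider the arc of length $l=\frac\pi{12}$ between the polar distances $\frac\pi{12}$ and $\frac\pi6$. Let $Q_\delta$ be smooth with values in $[0,1]$, equal to $1$ on the arcs and supported in their $\delta$-neighbourhood. Let $Q$ be $Q_\delta$ minus its projection onto the linear functions; this projection tends to zero uniformly as $\delta\to0$.

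The arcs lie on distinct great circles. By compactness, each great circle meets their $\delta$-neighbourhood in length at most $l+o(1)$, uniformly as $\delta\to0$. Therefore,
\begin{align*}
I(v)+I(-v)\leq l+o(1)\quad\text{for all }v,\qquad I(v_j)\geq\tfrac34l-o(1).
\end{align*}
Fix a small $\delta$ and $a=\frac58l$. Then $\kappa(v)+\kappa(-v)>0$ for all $v$, so that $2\psi\leq\conj$ by Lemma~\ref{lem:spheres}\,(ii). Moreover, $\kappa(v_j)<0$ for $j=1,2,3$. But~\eqref{eq:convex} and continuity would imply $\sum_j\kappa(v_j)\geq0$, as $v_1+v_2+v_3=0$. Hence, $\cc<\psi\leq\min\set{\frac12\conj,\inj}$.
\end{enumerate}
\end{example}

\section{Conclusion and outlook}

We have determined the worst growth rate of perturbations in Riemannian funnel control with constant radius and positive definite input field, in dimension at least two. The tracking guarantee does not depend on the symmetry of the input field or on the convexity of the funnel, but reproducibility of the motion does. This gives a criterion for the use of the metric as a design parameter, as suggested in~\cite{KircBerg26}: if entrainment to all periodic references is desired on a compact manifold, then $g$ must make $B$ symmetric and the funnel conformally convex.

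Three questions remain open. At $\Lambda=0$, we have excluded chaos, but not decided entrainment. The chaotic sets constructed here are small, need not be attracting, and require fast references and large inputs; the least reference speed at which entrainment is lost is not known. Finally, time-varying funnels and higher relative degree are not covered.

\end{document}
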